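# Finite-sample bounds for median bias reduction with gamma convolution scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Median bias reduction rests on the asymptotic approximation $\kappa_1-\kappa_3/(6\kappa_2)$ to the median of a distribution with cumulants $\kappa_r$. We show that this approximation is a strict lower bound for the median of every nondegenerate generalized gamma convolution with finite third moment. These include all nondegenerate positive semidefinite quadratic forms in centred normal variables. The constant $1/6$ cannot be reduced. The result extends the Chen–Rubin inequality for a single gamma variable, and follows from a representation of the part of the distribution below its mean as a defective mixture of centred gamma distributions with a common scale.

Suppose that the score for a scalar parameter is such a convolution, centred, and that the estimating functions change sign once, from positive to negative. Then, at every sample size, maximum likelihood underestimates with probability above one half, and median bias reduction with probability below one half. The latter probability is within $\rho_5/8$ of one half, where $\rho_5$ is the fifth standardized cumulant. Applications include a single variance component in a normal linear model, and confidence intervals with guaranteed coverage. The bound on the median can fail for noncentral and for indefinite quadratic forms.

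*Some key words:* Chen–Rubin inequality; Complete Bernstein function; Cornish–Fisher expansion; Modified score; Quadratic form; Variance component.

## 1 Introduction

In a regular model with a scalar parameter, the score has mean zero but usually not median zero. The maximum likelihood estimator therefore falls more often on one side of the true value than on the other. Kenne Pagui et al. (2017) correct this by adding $\kappa_3/(6\kappa_2)$ to the score, a term which approximates the difference between mean and median (Haldane, 1942; Hall, 1980). In continuous models the probability of underestimation becomes $1/2+O(n^{-3/2})$. The method has been developed for meta-analysis (Kyriakou et al., 2019), generalized linear models (Kosmidis et al., 2020) and functions of the parameter (Benussi et al., 2026).

These guarantees are asymptotic, although the method is intended for small samples. They do not say whether, in a given model, the correction stops short of the median or goes past it. We ask whether this direction can be determined for all sample sizes at once.

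An answer is known for a gamma variable with shape $s$ and unit scale. Here the approximate median is $s-1/3$, and Chen & Rubin (1986) proved that the true median lies strictly between $s-1/3$ and $s$. Refinements are given by Choi (1994), Berg & Pedersen (2006) and Pinelis (2021). In regression and variance component models, however, scores are sums of gamma variables with unequal scales. For such sums, Bock et al. (1987) compare distribution functions by majorization of the scales, and Székely & Bakirov (2003) find the extreme probabilities of quadratic forms with a given mean. We know of no earlier result that gives the Cornish–Fisher median as a bound for these sums.

We prove that it is a lower bound for every gamma convolution with finite third moment, whatever the number, shapes and scales of the components. The inequality comes from a stronger statement. Below its mean, a gamma convolution coincides with a defective mixture of centred gamma distributions, all with scale $\kappa_3/(2\kappa_2)$. A second representation of this kind bounds the size of the error in terms of the fifth standardized cumulant.

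The proofs embed the distribution in a Lévy process and use the conformal inverse of its Laplace exponent. This device is taken from Rogers (1983) and Kwaśnicki (2019); see also Burridge et al. (2014). The new step is a comparison between the ranges of two such inverses, in which the ratio $\kappa_3/\kappa_2$ appears exactly.

The statistical results concern a scalar parameter, with any nuisance parameters eliminated exactly. The modified profile score and the joint estimator of Kenne Pagui et al. (2017) are not covered.

## 2 Median of a gamma convolution

### 2.1 Direction of the error

Let $G_s$ denote a gamma variable with shape $s$ and unit scale, with $G_0=0$. Let $X$ have mean zero, cumulants $\kappa_r$ and standardized cumulants $\rho_r=\kappa_r/\kappa_2^{r/2}$. We write $X\in\mathcal T$ if $\kappa_2>0$ and

$$
\log E(e^{-zX})=\kappa_2\,E\left\{\frac{\lambda z-\log(1+\lambda z)}{\lambda^2}\right\},\qquad z\ge0,\tag{1}
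$$

for a nonnegative random variable $\lambda$ with $0<E(\lambda)<\infty$. At $\lambda=0$ the ratio is read as $z^2/2$, so a normal component is allowed. The cumulants are $\kappa_r=(r-1)!\,\kappa_2E(\lambda^{r-2})$. In particular, $0<\kappa_3<\infty$.

A sum $\sum_j\lambda_j(G_{a_j}-a_j)$ of independent terms with $\lambda_j>0$ has the form (1), with $\mathrm P(\lambda=\lambda_j)=a_j\lambda_j^2/\kappa_2$. More generally, $\mathcal T$ contains the centred version of every nondegenerate generalized gamma convolution with finite third moment. Examples are the inverse Gaussian and lognormal distributions (Bondesson, 1992). The class is closed under independent sums with positive coefficients.

Our main result is the following. *For every $X\in\mathcal T$ there is a measure $K$ on $[0,\infty)$, of total mass at most one, such that*

$$
\mathrm P(X\in A)=\int \mathrm P\left\{\frac{\kappa_3}{2\kappa_2}\,(G_s-s)\in A\right\}K(ds)\tag{2}
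$$

*for all Borel sets $A\subseteq(-\infty,0)$. Moreover,*

$$
\mathrm P\left(X\le-\frac{\kappa_3}{6\kappa_2}\right)<\frac12<\mathrm P(X\le0).\tag{3}
$$

Proofs are in the Appendix. The substance of (3) is its left inequality. The right one is the familiar ordering of median and mean.

The median of $G_s$ is $s-1/3+o(1)$ as $s\to\infty$. Hence $1/6$ cannot be replaced in (3) by a smaller constant, even for chi-squared variables. There is also little room at the next order, where the Cornish–Fisher expansion of the median has the term

$$
\kappa_2^{1/2}\left(\frac{\rho_5}{40}-\frac{\rho_3\rho_4}{12}+\frac{17\rho_3^3}{324}\right).
$$

For $G_s$ the three summands are $0.6/s$, $-1/s$ and about $0.42/s$, which leave only $8/(405s)$.

**Example 1.** Quadratic forms. Let $Q$ be a nondegenerate positive semidefinite quadratic form in centred, jointly normal variables. Then $Q-E(Q)\in\mathcal T$, so that

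$$
E(Q)-\frac{\kappa_3}{6\kappa_2}<\operatorname{median}(Q)<E(Q).
$$

Neither the centring nor the semidefiniteness can be dropped.

Consider first $Q=(Z+\delta^{1/2})^2$, with $Z$ standard normal. The approximate median is $\delta+1/(3+6\delta)$. For $\delta=4$, the probability that $Q$ falls below it is $0.504$.

Next let $X=(G_8-8)-2(G_1-1)$, with independent terms. This is a centred indefinite form with $\kappa_3=0$, and

$$
\mathrm P(X\le0)=\mathrm P(G_8\le6)+e^3(2/3)^8\,\mathrm P(G_8>9)\approx0.510 .
$$

A slight increase in the coefficient of the first term gives a form with $\kappa_3>0$ that violates the left inequality in (3).

### 2.2 Size of the error

It is convenient to use a larger class. We write $X\in\mathcal B$ if

$$
\log E(e^{-zX})=\kappa_2\Psi(z),\qquad \Psi(z)=\frac{z^2}{2}\,E\left(\frac1{1+\xi z}\right),\qquad z\ge0,\tag{4}
$$

where $\kappa_2>0$ and $\xi$ is a nonnegative random variable with $0<E(\xi)<\infty$. These laws are infinitely divisible, with no negative jumps and a completely monotone Lévy density. Their cumulants are $\kappa_r=r!\,\kappa_2E(\xi^{r-2})/2$.

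Form (1) is the special case $\xi=\lambda W$, where $W$ is independent of $\lambda$ with density $2w$ on $(0,1)$. After centring, nondegenerate noncentral positive semidefinite quadratic forms also belong to $\mathcal B$.

Let $C_s$ be the sum of a Poisson number, with mean $s$, of independent standard exponential variables. *For every $X\in\mathcal B$ there is a measure $K$ on $[0,\infty)$, of total mass at most one, such that*

$$
\mathrm P(X\in A)=\int \mathrm P\left\{\frac{\kappa_3}{3\kappa_2}\,(C_s-s)\in A\right\}K(ds)\tag{5}
$$

*for all Borel sets $A\subseteq(-\infty,0)$. Moreover,*

$$
\mathrm P\left(X\le-\frac{\log2}{3}\,\frac{\kappa_3}{\kappa_2}\right)\le\frac12\tag{6}
$$

*and, when $\kappa_5$ is finite,*

$$
\mathrm P\left(X\le-\frac{\kappa_3}{6\kappa_2}\right)\ge\frac12-\frac{\rho_5}{8}.\tag{7}
$$

Inequality (6) replaces (3) in the larger class. Its constant, $(\log2)/3\approx0.231$, is the smallest valid on $\mathcal B$. Indeed, for $s<\log2$ the variable $C_s-s$ has $\kappa_3/\kappa_2=3$ and an atom at $-s$ of mass greater than $1/2$.

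For $X\in\mathcal T$, inequalities (3) and (7) bound the error on both sides. In a sum of $n$ independent copies, $\rho_5$ is proportional to $n^{-3/2}$, so (7) has the order given by the asymptotic theory. The constant $1/8$ is conservative, and we have not determined the best one.

## 3 Bounds for the median modified score

### 3.1 Models with a single parameter

Consider a regular model indexed by $\theta$ in an interval. Let $U(\theta)$ be the score, $i(\theta)$ the information, and $\nu_{\theta,\theta,\theta}=E_\theta\{U(\theta)^3\}$. The median modified score is

$$
\tilde U(\theta)=U(\theta)+\nu_{\theta,\theta,\theta}/\{6\,i(\theta)\}.
$$

*Suppose that $U(\theta)\in\mathcal T$ under $\theta$.* Then (3) and (7) give

$$
\frac12-\frac{\rho_5}8\le \mathrm P_\theta\{\tilde U(\theta)\le0\}<\frac12<\mathrm P_\theta\{U(\theta)\le0\},\tag{8}
$$

where $\rho_5$ refers to $U(\theta)$ and the first inequality is vacuous if $\rho_5=\infty$. If instead $-U(\theta)\in\mathcal T$, the same bounds hold for the events $\tilde U(\theta)\ge0$ and $U(\theta)\ge0$, with $|\rho_5|$ in place of $\rho_5$.

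Suppose in addition that, for every sample, $U$ is positive to the left of a point $\hat\theta$ and negative to its right, and that the same holds for $\tilde U$ and a point $\tilde\theta$. These points may be endpoints of the parameter space. For interior $\theta$, (8) becomes

$$
\frac12-\frac{\rho_5}8\le \mathrm P_\theta(\tilde\theta\le\theta)<\frac12<\mathrm P_\theta(\hat\theta\le\theta).\tag{9}
$$

Median bias reduction thus reverses the sign of the median bias, at every sample size.

If $U(\theta)\in\mathcal T$ for all $\theta$, there is also a statement for each sample. The exactly centred score $U(\theta)-\operatorname{median}_\theta\{U(\theta)\}$ lies strictly between $U(\theta)$ and $\tilde U(\theta)$. Every one of its roots therefore lies between $\hat\theta$ and $\tilde\theta$.

The known direction of the errors gives confidence intervals, without any assumption on the number of roots. Put

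$$
\hat\theta_L=\inf\{\theta:U(\theta)\le0\},\qquad \tilde\theta_R=\sup\{\theta:\tilde U(\theta)>0\},
$$

with the usual conventions for empty sets. By (8), each of the events $\hat\theta_L\le\theta$ and $\tilde\theta_R\ge\theta$ has probability greater than $1/2$. Take $k$ independent samples, of any sizes, each with score in $\mathcal T$ at the true value. Then

$$
\mathrm P_\theta\Big(\min_{1\le j\le k}\hat\theta_{L,j}\le\theta\le\max_{1\le j\le k}\tilde\theta_{R,j}\Big)>1-2^{1-k},\tag{10}
$$

because each endpoint fails with probability less than $2^{-k}$.

This is the hull construction of Kuchibhotla et al. (2024), with a different estimator at each end. Benussi et al. (2026) apply the construction to median bias corrected estimators by treating their median bias as zero. No such approximation is needed in (10).

**Example 2.** Gamma regression. Let $y_1,\dots,y_n$ be independent gamma variables with known shapes $a_j$ and means $\mu_j(\theta)$. Suppose that the quantities $\lambda_j=d\log\mu_j/d\theta$ are nonnegative and not all zero. Then

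$$
U(\theta)=\sum_j\lambda_j\,(a_jy_j/\mu_j-a_j)\in\mathcal T,\qquad
\tilde U(\theta)=U(\theta)+\frac{\sum_j a_j\lambda_j^3}{3\sum_j a_j\lambda_j^2},
$$

so (8) holds for any such design and link. With $\mu_j=\exp(\theta x_j)$ and $x_j\ge0$, the score is strictly decreasing and the modification is constant, so (9) holds as well.

The overcorrection need not be small when information is very low. For a single observation with shape at most $1/3$, the modified score is always positive.

**Example 3.** Gamma shape parameter. For a random sample from $G_\theta$, the score is a sum of independent copies of $\log G_\theta-E(\log G_\theta)$. By the product formula for the gamma function,

$$
\log E\big[e^{z\{\log G_\theta-E(\log G_\theta)\}}\big]=\sum_{j=0}^\infty\left\{\frac z{\theta+j}-\log\Big(1+\frac z{\theta+j}\Big)\right\}.
$$

Hence $-U(\theta)\in\mathcal T$, and the directions in (8) are reversed.

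### 3.2 Elimination of regression coefficients

When nuisance parameters can be removed by marginalization, the results above apply to the marginal score.

**Example 4.** Variance component. Let $y\sim N_n\{F\beta,\Sigma(\theta)\}$, where $F$ is a known matrix of full column rank and $\beta$ is unknown. Assume that $\Sigma(\theta)$ is positive definite and that $\dot\Sigma=d\Sigma/d\theta$ is positive semidefinite. Put

$$
\Pi=\Sigma^{-1}-\Sigma^{-1}F(F^{\mathrm T}\Sigma^{-1}F)^{-1}F^{\mathrm T}\Sigma^{-1},\qquad T_r=\operatorname{tr}\{(\Pi\dot\Sigma)^r\},
$$

and assume $T_2>0$. The score of the restricted likelihood is $U(\theta)=(y^{\mathrm T}\Pi\dot\Sigma\Pi y-T_1)/2$.

This score is distributed as a sum of independent terms $\lambda_j(G_{1/2}-1/2)$, where the $\lambda_j\ge0$ are the eigenvalues of $\Pi\dot\Sigma$. So it belongs to $\mathcal T$, and (8) holds with

$$
\tilde U(\theta)=U(\theta)+\frac{T_3}{3T_2},\qquad \rho_5=\frac{48\sqrt2\;T_5}{T_2^{5/2}}.
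$$

No balance in the design is required. Random-effects meta-regression with known within-study variances $\sigma_j^2$ is the case $\Sigma(\theta)=\operatorname{diag}(\sigma_j^2+\theta)$.

When $\Sigma(\theta)=\theta I$ and there are $d$ residual degrees of freedom, $\hat\theta$ and $\tilde\theta$ divide the residual sum of squares by $d$ and $d-2/3$. For $d=1,2,4$, the probabilities of underestimation are $0.683$, $0.632$, $0.594$ for $\hat\theta$, and $0.436$, $0.487$, $0.496$ for $\tilde\theta$.

## Appendix

*Standard results.* Let $H$ be the open upper half-plane. Suppose that a positive function $f$ on $(0,\infty)$ has an analytic continuation mapping $H$ into $H$. Then $f$ is a complete Bernstein function, and the following hold (Schilling et al., 2012, Chs. 5 and 6).

The boundary values $f(-v+\mathrm i0)$ are finite and nonzero for almost all $v>0$. With arguments taken in $[0,\pi]$, the exponential representation of $f$ gives, for $q>0$,

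$$
\frac{f'(q)}{f(q)}=\int_0^\infty e^{-qt}\left\{\frac1\pi\int_0^\infty te^{-tv}\arg f(-v+\mathrm i0)\,dv\right\}dt.\tag{A1}
$$

If $f(0+)=0$, there is a subordinator $S_s$ with $E(e^{-qS_s})=e^{-sf(q)}$.

For $\Psi$ as in (4), let $X_t$ be the Lévy process with $E(e^{-zX_t})=e^{t\Psi(z)}$. Then $X$ is distributed as $X_t$ at $t=\kappa_2$. The function $\Psi$ increases from $0$ to $\infty$ on $(0,\infty)$; let $\Phi$ be its inverse. Since $X_t$ has no negative jumps,

$$
\int_0^\infty e^{-qt}\,\mathrm P(X_t\in dx)\,dt=\Phi'(q)\,e^{x\Phi(q)}\,dx,\qquad x<0\tag{A2}
$$

(Kyprianou, 2014, Corollary 8.9).

*Continuation of $\Phi$.* Put $D=\{z\in H:\operatorname{Im}\Psi(z)>0\}$. We show that $\Psi$ maps $D$ bijectively onto $H$. This belongs to the theory cited in §1, and the short argument is included for completeness.

Let $z=re^{\mathrm i\alpha}\in H$. Each $z/(1+\xi z)$ has argument in $(0,\alpha]$, and

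$$
\cos(\alpha/2)(1+\xi r)\le|1+\xi z|\le1+\xi r.
$$

It follows that

$$
\alpha<\arg\Psi(z)\le2\alpha,\qquad \cos(\alpha/2)\,\Psi(r)\le|\Psi(z)|\le\frac{\Psi(r)}{\cos(\alpha/2)}.\tag{A3}
$$

Hence the preimage in $H$ of a compact subset of $H$ is compact. The number of solutions in $H$ of $\Psi(z)=q$, counted with multiplicity, is therefore the same for all $q\in H$.

Take $q=\mathrm i\epsilon$ and write $z=\epsilon^{1/2}\zeta$. As $\epsilon\to0$, the solutions $\zeta$ stay in a compact subset of $H$ by (A3), and $\Psi(\epsilon^{1/2}\zeta)/\epsilon\to\zeta^2/2$ locally uniformly. By Hurwitz's theorem the number of solutions is one.

Since $\Psi'>0$ on $(0,\infty)$, the inverse map $H\to D$ continues $\Phi$ analytically. Thus $\Phi$ is a complete Bernstein function and $D$ is connected. By (A3), $D$ contains the open first quadrant, and $\arg\Phi(q)\ge(\arg q)/2$.

*Comparison of two processes.* Let $\Psi_0$ be a positive multiple of another function of the form (4), with process $Y_s$, inverse $\Phi_0$ and domain $D_0$. **Assume that $D\subseteq D_0$**, and put $h=\Psi_0\circ\Phi$. We show that for every $t>0$ there is a measure $K_t$ on $[0,\infty)$ such that

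$$
\mathrm P(X_t\in A)=\int \mathrm P(Y_s\in A)\,K_t(ds),\qquad A\subseteq(-\infty,0),\tag{A4}
$$

and whose Laplace transform is

$$
\int e^{-us}K_t(ds)=k_t(u)=\frac1\pi\int_0^\infty te^{-tv}\arg\{u+h(-v+\mathrm i0)\}\,dv,\qquad u\ge0.\tag{A5}
$$

In particular, the total mass is $k_t(0)\le1$.

By the assumption, $h$ maps $H$ into $H$. It is therefore a complete Bernstein function, with $h(0+)=0$ and $\Phi=\Phi_0\circ h$ on $(0,\infty)$. Let $S_s$ be its subordinator, and define on $(0,\infty)^2$ the measure

$$
\mathcal K(dt,ds)=(t/s)\,\mathrm P(S_s\in dt)\,ds,
$$

which is the one that appears in Kendall's identity. Since $E(S_se^{-qS_s})=sh'(q)e^{-sh(q)}$, every bounded measurable $\varphi$ satisfies

$$
\iint e^{-qt}\varphi(s)\,\mathcal K(dt,ds)=h'(q)\int_0^\infty e^{-sh(q)}\varphi(s)\,ds.\tag{A6}
$$

For $\varphi(s)=e^{-us}$ the right side is $h'(q)/\{u+h(q)\}$. By (A1), this is the Laplace transform in $t$ of $k_t(u)$. Taking $u=0$ shows that the first marginal of $\mathcal K$ is $k_t(0)\,dt$, so we can write $\mathcal K=K_t(ds)\,dt$. Then (A5) holds for almost all $t$.

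The function $k_t(u)$ is continuous in $t>0$ and in $u\ge0$. By the continuity theorem for Laplace transforms, $K_t$ can be chosen to satisfy (A5) for every $t$, and it is then weakly continuous in $t$.

Now let $g$ be continuous with compact support in $(-\infty,0)$, and take $\varphi(s)=E\{g(Y_s)\}$. Applying (A2) first to $Y$ and then to $X$, the right side of (A6) equals

$$
h'(q)\,\Phi_0'\{h(q)\}\int g(x)e^{x\Phi_0\{h(q)\}}dx=\Phi'(q)\int g(x)e^{x\Phi(q)}dx=\int_0^\infty e^{-qt}E\{g(X_t)\}\,dt.
$$

So $\int\varphi\,dK_t$ and $E\{g(X_t)\}$ are continuous functions of $t$ with the same Laplace transform. They are equal for all $t$, which proves (A4).

*Proof of (2).* Rescale $X$ so that $E(\lambda)=\kappa_3/(2\kappa_2)=1$. Take $\Psi_0(z)=z-\log(1+z)$, for which $Y_s$ is distributed as $G_s-s$. By (A4), it is enough to prove $D\subseteq D_0$.

The set $D$ is connected and meets $D_0$. It therefore suffices to show that $\operatorname{Im}\Psi(z)\le0$ at each boundary point $z$ of $D_0$ in $H$.

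Write such a point as $z=-a+\mathrm iy$. It satisfies $\arg(1+z)=y$, so that

$$
0<y<\pi,\qquad a=1-y\cot y,\qquad |1+z|=y/\sin y.
$$

Put $b=y\{1-(\sin y/y)^2\}>0$, and define for $l\ge0$

$$
L(l)=\arg(1+lz)-ly+b\,l^2(l-1).
$$

We claim that $L\ge0$. The derivative of $\arg(1+lz)$ is $y/|1+lz|^2$, so $L(0)=L(1)=L'(1)=0$. Also

$$
L'(l)=\frac{l\,p(l)}{|1+lz|^2},\qquad p(l)=y(2a-|z|^2l)+b\,(3l-2)(1-2al+|z|^2l^2).
$$

The cubic $p$ has positive leading coefficient, and

$$
p(0)=2(ay-b)=\frac{2y^2}{\sin y}\left\{\Big(\frac{\sin y}y\Big)^3-\cos y\right\}>0.
$$

The last inequality is that of Adamović and Mitrinović (Mitrinović, 1970). It is trivial for $y\ge\pi/2$. For $y<\pi/2$, the function $\sin y\,(\cos y)^{-1/3}-y$ vanishes at zero and has derivative

$$
\tfrac23(\cos y)^{2/3}+\tfrac13(\cos y)^{-4/3}-1,
$$

which is positive by the inequality between arithmetic and geometric means.

Thus $p$ has a negative root. It also has the root $1$ and, by Rolle's theorem, a root in $(0,1)$. These are all its roots, so its signs on $(0,\infty)$ are $+,-,+$. Hence $L$ rises from zero, falls to $L(1)=0$ and rises again, which proves the claim.

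Dividing $L(l)\ge0$ by $l^2$ gives

$$
\operatorname{Im}\frac{lz-\log(1+lz)}{l^2}\le b\,(l-1),
$$

and this extends to $l=0$ by continuity. Setting $l=\lambda$ and taking expectations gives $\operatorname{Im}\Psi(z)\le b\{E(\lambda)-1\}=0$. ∎

*Proof of (3).* Chen & Rubin (1986) show that $\mathrm P(G_s\le s-1/3)<1/2$ for every $s>0$, and the probability is zero at $s=0$. The left inequality follows from (2), because $K$ has mass at most one.

For the right inequality, note that $X_t$ has a continuous distribution, since its Lévy measure is infinite. Hence $\mathrm P(X_t\le0)$ is continuous in $t$. By (A2) its Laplace transform is $\Phi'/\Phi$, and (A1) gives

$$
\mathrm P(X_t\le0)=\frac1\pi\int_0^\infty te^{-tv}\arg\Phi(-v+\mathrm i0)\,dv.
$$

The argument is at least $\pi/2$. If it equalled $\pi/2$ for almost all $v$, then $\Phi'(q)/\Phi(q)=1/(2q)$ and $\Psi$ would be quadratic. This is excluded by $\kappa_3>0$. ∎

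*Proof of (5).* Rescale $X$ so that $E(\xi)=\kappa_3/(3\kappa_2)=1$. Take $\Psi_0(z)=z^2/(1+z)$, for which $Y_s$ is distributed as $C_s-s$.

For $z=x+\mathrm iy\in H$, put $N=2x+\xi|z|^2$. Then $|1+\xi z|^2=1+\xi N>0$, and

$$
\operatorname{Im}\frac{z^2}{1+\xi z}=\frac{yN}{1+\xi N}\le yN.
$$

So $z\in D$ implies $E(N)=2x+|z|^2>0$, which is the condition for $z\in D_0$. Now apply (A4). ∎

*Proof of (6).* We show that

$$
\mathrm P(C_s\le s-\log2)\le\tfrac12\quad(s\ge0),\qquad \mathrm P(C_s\le s-\tfrac12)>\tfrac12\quad(s\ge\tfrac12).\tag{A7}
$$

The first inequality and (5) give (6). The second is needed for (7).

For $\delta>0$ and $x\ge0$, put $J(x)=\mathrm P(C_{x+\delta}\le x)$. Then $J(x)=\mathrm P(N_1\le N_2)$, where $N_1$ and $N_2$ are independent Poisson variables with means $x+\delta$ and $x$. Hence $J(0)=e^{-\delta}$, $J(\infty)=1/2$, and

$$
J'(x)=\mathrm P(N_1-N_2=1)-\mathrm P(N_1-N_2=0).
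$$

Put $u=2\{x(x+\delta)\}^{1/2}$. By the Bessel function form of these probabilities, $J'(x)$ has the sign of $\Delta=R-Q$, where

$$
R(u)=\frac{I_1(u)}{I_0(u)},\qquad Q(u)=\Big(\frac x{x+\delta}\Big)^{1/2}=\frac u{\delta+(\delta^2+u^2)^{1/2}}.
$$

We have

$$
R'=1-\frac Ru-R^2,\qquad 1-Q^2=\frac{2\delta Q}u,\qquad Q'=\frac{\delta Q}{u(\delta^2+u^2)^{1/2}}.
$$

Therefore

$$
\Delta'+\Big(\frac1u+R+Q\Big)\Delta=\frac Qu\left\{2\delta-1-\frac\delta{(\delta^2+u^2)^{1/2}}\right\}.
$$

The function $u\,\Delta(u)\exp\{\int_0^u(R+Q)\}$ vanishes at zero, and its derivative has the sign of the term in braces.

For $\delta=1/2$ that term is negative. So $J$ decreases strictly to $1/2$, which gives the second inequality in (A7).

For $\delta=\log2$ the term is increasing and initially negative. So $J'$ changes sign at most once, from negative to positive, and $J\le\max\{J(0),J(\infty)\}=1/2$. The probability in the first inequality is zero for $s<\log2$, so that inequality also follows. ∎

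*Proof of (7).* We may assume that $\xi$ has a continuous positive density on $(0,\infty)$. Otherwise, replace $\xi$ by $|\xi+\epsilon Z|$, with $Z$ an independent standard normal variable, and let $\epsilon\to0$. The distribution of $X$ and the cumulants involved converge, and a lower bound for the probability of a closed half-line passes to the limit.

Rescale so that $E(\xi)=1$, put $t=\kappa_2$, and take $\Psi_0(z)=z^2/(1+z)$. By (A7),

$$
\mathrm P(C_s-s\le-1/2)\ge(1-e^{1-2s})/2\qquad(s\ge0).
$$

Write $h$ for $h(-v+\mathrm i0)$ and put $\phi=\pi-\arg h$. Then (A4) and (A5) give

$$
\frac12-\mathrm P\Big(X\le-\frac12\Big)\le\frac{1-k_t(0)+e\,k_t(2)}2=\frac1{2\pi}\int_0^\infty te^{-tv}\{\phi+e\arg(2+h)\}\,dv.\tag{A8}
$$

With $\tau=(2v)^{1/2}$, we prove that for almost all $v$

$$
\phi+e\arg(2+h)\le12\,\tau^3E(\xi^3).\tag{A9}
$$

Let $z=\Phi(-v+\mathrm i0)$ be finite and nonzero, and put $w=1/z$. The identity $\Psi\{\Phi(q)\}=q$ can be written as

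$$
E[\{1/\Phi(q)+\xi\}^{-1}]=2q/\Phi(q).
$$

The point $z$ is not positive, because $\Psi>0$ on $(0,\infty)$. It is not negative either. Otherwise, as $q\to-v$, the imaginary part of the left side would tend to $\pi$ times the density of $\xi$ at $-w$, while the right side would have a real limit. Hence $z\in H$ and

$$
E\{(w+\xi)^{-1}\}=-\tau^2w .
$$

The imaginary part of this equation gives $E(|w+\xi|^{-2})=\tau^2$. We can therefore define a probability measure $\tilde{\mathrm P}$ with density $\tau^{-2}|w+\xi|^{-2}$ with respect to the law of $\xi$. Let $m$ and $V$ be the mean and variance of $\xi$ under $\tilde{\mathrm P}$, and put $M=\tilde E\{\xi(\xi-m)^2\}$.

The real part of the equation gives $\operatorname{Re}w=-m/2$, so that $|w+\xi|^2=\xi(\xi-m)+|w|^2$. Computing the total mass and the mean of the original law then yields

$$
\tau^2(V+|w|^2)=1,\qquad \frac{d\mathrm P}{d\tilde{\mathrm P}}=1+\tau^2\{\xi(\xi-m)-V\},\qquad 1-m=\tau^2M.
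$$

In particular, $0<m\le1$. The density ratio crosses one only once on $[0,\infty)$, from below, so $\tilde E(\xi^3)\le E(\xi^3)$. Therefore

$$
M=\tilde E(\xi^3)-2m\tilde E(\xi^2)+m^3\le E(\xi^3).
$$

By the Cauchy–Schwarz inequality, $V=\tilde E\{\xi(\xi-m)\}\le(mM)^{1/2}$. Thus $\tau^2V\le\tau\{m(1-m)\}^{1/2}\le\tau/2$, and

$$
\tau^2|w|^2\ge1-\tau/2 .\tag{A10}
$$

Next, $h=1/\{w(1+w)\}$ and $|1+w|^2=|w|^2+1-m$, so $|h|\le|w|^{-2}$. With $\eta=-\operatorname{Im}w>0$, the angle $\phi$ is the one subtended at the origin by the segment from $m/2+\mathrm i\eta$ to $1-m/2+\mathrm i\eta$. This segment has length $1-m$ and lies at distance at least $|w|$ from the origin. Hence

$$
\phi\le\frac{1-m}{|w|}\le\frac{\tau^2E(\xi^3)}{|w|}.
$$

If $\tau\le0.9$, then (A10) gives $|w|^{-1}\le1.35\,\tau$ and $|h|\le1.473$. In this case

$$
\arg(2+h)\le\frac{|h|\,\phi}{2-|h|}\le2.8\,\phi,
$$

and the left side of (A9) is at most $1.35\,(1+2.8e)\,\tau^3E(\xi^3)<12\,\tau^3E(\xi^3)$.

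If $\tau>0.9$, we use $\arg(2+h)\le\arg h$. The left side of (A9) is then at most $e\pi<12\,\tau^3$, and $E(\xi^3)\ge1$. This proves (A9).

Finally,

$$
\int_0^\infty te^{-tv}(2v)^{3/2}dv=3(\pi/2)^{1/2}t^{-3/2},\qquad \rho_5=60\,E(\xi^3)\,t^{-3/2}.
$$

So the right side of (A8) is at most $3\rho_5/\{10(2\pi)^{1/2}\}<\rho_5/8$. ∎
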